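# Learning with Distilled Examples: The Price of Discarding the Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

One remedy for Bounded Instance- and Label-dependent label Noise (BILN) replaces each noisy label by the label of the Bayes classifier and trains on the resulting *distilled examples*. We ask what this replacement loses. For every class of posteriors and every pair of noise bounds, we give an exact formula for the limiting minimax excess risk, both when the noisy labels are kept and when they are discarded. Discarding them can raise this risk from $0$ to $1/4$, and never raises it by more. With a common noise bound $\rho$, discarding is harmless for all classes exactly when $\rho\ge 1/3$. We also show that strictly fewer classes are learnable from distilled examples than from clean ones. Finally, a combinatorial dimension characterizes learnability from distilled examples. For classes closed under swapping the labels, it gives the sample complexity up to logarithmic factors and a constant change of accuracy.

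## 1 Introduction

Labels collected at scale are often wrong, and the chance of a mistake usually depends on the instance. Cheng et al. (2020) model this by BILN, in which the flip probabilities vary freely below fixed bounds. Their method recovers Bayes labels, some automatically and some from an expert. It then reweights the distilled examples to restore the original marginal and trains on them. The justification is that distillation leaves the Bayes classifier unchanged.

However, a learner also needs to know which mistakes are expensive. A distilled label looks the same whether the posterior is $0.51$ or $1$, while the noisy label it replaced carried evidence about the difference. This is unimportant when the Bayes classifier lies in a small class. When the model constrains the posterior instead, the Bayes classifier can be arbitrarily complicated where the posterior is close to $1/2$.

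In this paper we let the expert label every example, and ask: *can the noisy labels now be thrown away?* Theorem 1 gives the exact limiting risk for all classes and all noise bounds. It yields a sharp noise threshold, and a class that is learnable from the two labels together but from neither alone. Theorem 2 bounds the number of distilled examples needed when they do suffice.

**Related Works:** Distilled examples are also used by Yang et al. (2022) and Zhu et al. (2026). Learning from them is the two-action case of learning from optimal demonstrations. For that problem, Joshi et al. (2025) obtain sample complexity $O(\log|\mathcal F|/\epsilon)$ for a finite class $\mathcal F$, and Dewasurendra (2026) gives guarantees through covering numbers. These are sufficient conditions.

The closest work is by Hanneke et al. (2026), who study demonstrations with binary rewards through intersection classes. Their model includes posteriors with values in $\{0,1/2,1\}$, and for such classes we claim no novelty for the qualitative theory of distilled examples alone. Here posteriors are arbitrary, noisy labels may be present, and the value of the limiting risk is determined.

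Kearns and Schapire (1994) distinguished learning a decision rule from learning the posterior. Our dimension is the mutual VC dimension (Hu and Peale, 2023) of two partial concept classes (Alon et al., 2021). Definition 1 is in the spirit of the independence tuples of Kerr and Li (2007). Our proofs borrow the transductive argument of Haussler et al. (1994), decorrelation by conditioning (Montanari, 2008; Raghavendra and Tan, 2012), and Pajor's (1985) induction for counting shattered sets.

**Organization:** Sec. 2 sets up the problem and Sec. 3 states the results. Sec. 4 evaluates them on two examples, and Sec. 5 concludes. The supplementary material after the references contains every proof.

## 2 Problem Setup

Let $X\sim P$ take values in a set $\mathcal X$. To set measurability aside, all marginals $P$ have countable support. The clean label $Y\in\{\pm1\}$ has posterior $\eta(x)=\Pr(Y=+1\mid x)$. We assume that $f=2\eta-1$ belongs to a known nonempty class $\mathcal F\subseteq[-1,1]^{\mathcal X}$.

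A Bayes classifier is any $g:\mathcal X\to\{\pm1\}$ with $gf\ge0$, and $(x,g(x))$ is a *distilled example*. Ties may be broken arbitrarily, but the examples of Sec. 4 have none. The excess risk of a classifier $\hat g$ is
$$\mathbb E\big[\,|f(X)|\,\mathbf 1\{\hat g(X)\ne g(X)\}\big].$$

The noisy label $\tilde Y$ is obtained by flipping $Y=y$ with probability $\rho_y(x)$. We fix bounds $\rho_+,\rho_-\in[0,1)$.

**Assumption 1 (BILN).** For every $x$, we have $\rho_{+1}(x)\le\rho_+$, $\rho_{-1}(x)\le\rho_-$ and $\rho_{+1}(x)+\rho_{-1}(x)<1$.

The possible values of $\tilde\eta(x)=\Pr(\tilde Y=+1\mid x)$ form the interval $J(f(x))$, where
$$J(v)=\Big[\tfrac{1+v}{2}(1-\rho_+),\ \tfrac{1+v}{2}+\tfrac{1-v}{2}\rho_-\Big].$$
Each value is attained with one of the two rates equal to zero. A *target* is a triple $\omega=(f,g,\tilde\eta)$ as above.

Learners may be randomized and improper. Let $\mathcal E_n^\rho$ be the minimax expected excess risk, over all marginals and targets, given $n$ i.i.d. triples $(X,g(X),\tilde Y)$. No method that draws $n$ noisy examples and queries the expert on some of them can do better. Let $\mathcal E_n^*$ be the same quantity given only the pairs $(X,g(X))$. Both are nonincreasing in $n$, with limits $\mathcal E_\infty^\rho\le\mathcal E_\infty^*$. A class is *learnable* from a kind of data if the corresponding limit is zero.

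## 3 Learning with and without the Noisy Labels

Sec. 3.1 reduces both problems to finite ones. Sec. 3.2 computes the limiting risk, and Sec. 3.3 derives the price of discarding the noisy labels. Sec. 3.4 gives rates. Sec. 3.5 compares distilled labels with clean and soft labels.

### 3.1 Reducing to Finite Problems

For either kind of data, let $B_m$ be the supremum of the optimal Bayesian excess risk with $m$ examples. The supremum is over known, finitely supported marginals and finitely supported priors on targets.

**Lemma 1.** *For either kind of data and $m\le n$, we have $\mathcal E_n\le B_m+(m+1)^2/(n+1)$. For distilled examples alone, we also have $\mathcal E_n^*\le eB_n^*$.*

The learner behind this lemma solves a minimax game on the observed instances and the test point. We make no claim about its running time.

### 3.2 Computing the Limiting Risk

A *profile* is a point $z=(a,b)\in[0,1]^2$. It records the mean of $|f|$ over positive instances and over negative instances.

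**Definition 1.** A finite set $S\subseteq\mathcal X$ *$\delta$-carries* the profile $(a,b)$ if there are levels $a'\le a\le a''$ and $b'\le b\le b''$ in $[0,1]$ with the following property. For every assignment of letters
$$(y_x,v_x)\in\{(+1,a'),(+1,a''),(-1,b'),(-1,b'')\},\qquad x\in S,$$
some $f\in\mathcal F$ satisfies $y_xf(x)\ge0$ and $|y_xf(x)-v_x|\le\delta$ on $S$.

Let $\mathcal K$ be the set of pairs $(z_1,z_2)$ such that, for every $k$ and every $\delta>0$, a single $k$-point set $\delta$-carries both $z_1$ and $z_2$.

The set $\mathcal K$ depends only on $\mathcal F$. The noise enters through one relation: profiles $(a_1,b_1)$ and $(a_2,b_2)$ are *confusable* if
$$J(a_1)\cap J(a_2)\ne\emptyset\quad\text{and}\quad J(-b_1)\cap J(-b_2)\ne\emptyset .$$
Put $\phi(0,0)=0$ and otherwise
$$\phi(a,b)=\frac{ab}{a+b}=\max_{0\le\alpha\le1}\min\{\alpha a,(1-\alpha)b\}.$$

**Theorem 1.** *For every class $\mathcal F$ and all noise bounds,*
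$$\mathcal E_\infty^\rho=\max\Big\{\phi\big(\lambda z_1+(1-\lambda)z_2\big):\ (z_1,z_2)\in\mathcal K\text{ confusable},\ 0\le\lambda\le1\Big\},$$
*where the maximum of the empty set is $0$.*

So the worst case always reduces to two explanations of the same data, which may disagree about the costlier kind of mistake.

### 3.3 Discarding the Noisy Labels

**Corollary 1.**

*(a) If $2\rho_++\rho_-\ge1$ and $\rho_++2\rho_-\ge1$, then $\mathcal E_n^\rho=\mathcal E_n^*$ for all $\mathcal F$ and $n$.*

*(b) For every class, $\mathcal E_\infty^*$ is given by the formula of Theorem 1 with confusability omitted. Moreover,*
$$\mathcal E_\infty^*\le\frac1{4(1-\mathcal E_\infty^\rho)}\le\mathcal E_\infty^\rho+\frac14 .$$

*(c) If either inequality in (a) fails, some class has $\mathcal E_\infty^\rho=0$ and $\mathcal E_\infty^*=1/4$.*

The threshold has a direct meaning for the method of Cheng et al. Their rule distills a positive example automatically when $\tilde\eta>(1+\rho_-)/2$. It is guaranteed to do so at an instance with $\eta=1$ exactly when $2\rho_++\rho_-<1$. The other inequality plays the same role for $\eta=0$.

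Part (c) does not contradict their consistency result. That result needs the risk minimizer for the distilled distribution to lie in a class of vanishing Rademacher complexity.

### 3.4 Counting the Distilled Examples Needed

**Definition 2.** Let $\sigma\in\{\pm1\}$ and $\gamma>0$. A finite set $S$ is *$(\sigma,\gamma)$-shattered* if, for every $V\subseteq S$, some $f\in\mathcal F$ has $\sigma f\ge\gamma$ on $V$ and $\sigma f\le0$ on $S\setminus V$. The *distillation dimension* $d_\gamma$ is the supremum of the sizes of sets that are both $(+1,\gamma)$- and $(-1,\gamma)$-shattered.

Put $\Delta(\epsilon)=\sup_{\epsilon\le\gamma\le1}\gamma d_\gamma$ and $n^*(\epsilon)=\inf\{n:\mathcal E_n^*\le\epsilon\}$. Call $\mathcal F$ *symmetric* if $\mathcal F=-\mathcal F$. Throughout, $C$ denotes an absolute constant whose value may change.

**Theorem 2.** *For every class $\mathcal F$ and $0<\epsilon\le1/9$,*
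$$\frac{\Delta(9\epsilon)-1}{16\epsilon}\ \le\ n^*(\epsilon)\ \le\ C\,\frac{\Delta(\epsilon/240)+1}{\epsilon^2}\,\ln^6\frac1\epsilon .$$
*If $\mathcal F$ is symmetric, then*
$$n^*(\epsilon)\le C\,\frac{\Delta(\epsilon/240)+1}{\epsilon}\,\ln^4\frac1\epsilon .$$
*In particular, $\mathcal F$ is learnable from distilled examples if and only if $d_\gamma<\infty$ for all $\gamma>0$.*

The logarithms do not involve the dimension. Proposition 2 shows that the extra factor $1/\epsilon$ cannot be removed for general classes.

The usual complexity measures do not give this criterion. Consider all products $wh$ on $[0,1]$, where $h:[0,1]\to[-1,1]$ is $1$-Lipschitz and $w$ is any function into $(0,1]$. Here $d_\gamma=O(1/\gamma)$. Yet the Bayes classifiers have infinite VC dimension, and the class has infinite fat-shattering dimension at small scales.

### 3.5 Comparing with Clean and Soft Labels

**Corollary 2.** *Every class learnable from distilled examples is learnable from clean examples $(X,Y)$. The converse is false.*

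**Corollary 3.** *If $\mathcal F$ is symmetric and convex, the lower bound of Theorem 2 holds even for learners that also see the exact posterior at every training instance.*

For symmetric convex classes, then, one distilled bit is as useful as the exact posterior, up to the logarithms and the constant change of accuracy in Theorem 2.

## 4 Evaluations on Two Examples

### 4.1 A Class That Needs Both Labels

Let $\mathcal X=\{1,2,\dots\}$ and $t\in(0,1]$. Let $\mathcal F_t$ consist of all functions with $f(x)\in\{t,-2^{-x}\}$ for every $x$, together with their negatives. One label is given with confidence, the other is a close call, and the learner does not know which is which.

**Proposition 1.** *The class $\mathcal F_t$ has $\mathcal E_\infty^*=t/4$. It has $\mathcal E_\infty^\rho=t/4$ if*
$$(1+t)(1-\rho_+)\le1+\rho_-\quad\text{and}\quad(1+t)(1-\rho_-)\le1+\rho_+,$$
*and $\mathcal E_\infty^\rho=0$ otherwise. If $\rho_\pm=\rho$, the minimax excess risk for $\mathcal F_1$ from noisy examples alone is at least $\rho/(2+2\rho)$ at every sample size.*

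With equal bounds, the critical noise level is $t/(2+t)$, so every level in $(0,1/3]$ occurs. For $0<\rho<1/3$, the class $\mathcal F_1$ is learnable from the two labels together and from neither alone.

### 4.2 A Class with a Slow Rate

**Proposition 2.** *For every integer $d\ge1$ and $0<\epsilon\le1/9$, some class has $\Delta(\epsilon/240)=d$ and $n^*(\epsilon)=\Omega(d/\epsilon^2)$.*

## 5 Conclusion

Distillation preserves the Bayes classifier but can destroy learnability. We determined exactly when this happens and how large the resulting risk is. Below the threshold of Corollary 1, a noisy label can remain essential even after an expert has corrected it.

Two problems remain open: the finite-sample rates with both labels below that threshold, and the multiclass case.

# Supplementary Material

Entropies are in nats. For a distribution $\nu$ on targets, write
$$p_\nu^\sigma(x)=\nu(g(x)=\sigma),\qquad u_\nu^\sigma(x)=\mathbb E_\nu\big[|f(x)|\mathbf 1\{g(x)=\sigma\}\big].$$
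When $\nu$ is the posterior, the best prediction at $x$ costs $\min_\sigma u_\nu^\sigma(x)$. Expanding $(1+\theta)^k$ shows that, for $0<\theta\le1$,
$$\ln\sum_{i\le D}\binom ki\le\theta k+D\ln\frac1\theta. \tag{1}$$

## A Proof of Lemma 1

Fix a finitely supported marginal $Q$. The randomized rules using $m$ examples form a finite-dimensional cube, and the risk for each target is affine in the rule. By the minimax theorem and compactness, some rule $A_Q$ has risk at most $B_m$ under $Q$ for every target.

Given $n$ examples and a test point, let $Q$ be the empirical distribution of all $n+1$ instances. Conditionally on $Q$, these instances are a uniformly random ordering of a fixed list.

For the first bound, run $A_Q$ on the first $m$ examples. The $m+1$ list positions involved have the law of independent uniform positions conditioned on being distinct. That event fails with probability at most $(m+1)^2/(n+1)$, and the loss lies in $[0,1]$.

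For the second bound, take $m=n$ and run $A_Q$ on $n$ draws with replacement from the labeled examples. Distilled labels are deterministic, so repeated draws have the right law. The positions are now independent uniform ones, conditioned on all training positions differing from the test position. This event has probability $(n/(n+1))^n\ge1/e$, and the loss is nonnegative. ∎

## B Proof of Theorem 1

### B.1 Lower Bound

Take a confusable pair $z_j=(a_j,b_j)$, $j=1,2$, in $\mathcal K$. Let $(a,b)=\lambda z_1+(1-\lambda)z_2$. We may assume $ab>0$, and we set $\alpha=b/(a+b)$. Choose
$$q_{+1}\in J(a_1)\cap J(a_2),\qquad q_{-1}\in J(-b_1)\cap J(-b_2).$$
Let $P$ be uniform on a $k$-point set $S$ that $\delta$-carries both profiles.

Draw $j\in\{1,2\}$ with probabilities $\lambda$ and $1-\lambda$. Independently for each $x\in S$, let $y_x=+1$ with probability $\alpha$ and $y_x=-1$ otherwise. Draw $v_x$ from the two levels of $z_j$ for that sign, with mean $a_j$ or $b_j$ respectively. Take $f$ from Definition 1, and let $g=y$ on $S$.

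When $y_x=+1$, place $\tilde\eta(x)$ at the same relative position in $J(f(x))$ that $q_{+1}$ occupies in $J(a_j)$. When $y_x=-1$, do the same with $q_{-1}$ and $J(-b_j)$. The endpoints of $J$ are affine and $1$-Lipschitz. Hence $\tilde\eta(x)$ is within $\delta$ of an ideal value that depends only on $(j,y_x,v_x)$ and has mean $q_{y_x}$ given $(j,y_x)$.

Replace $\tilde\eta(x)$ by this ideal value and $|f(x)|$ by $v_x$. This changes the expected loss by at most $(n+1)\delta$. If the $n+1$ instances are distinct, the training labels are now independent of $j$ and of the letter at the test point. The two predictions then cost $\alpha a$ and $(1-\alpha)b$, and both equal $\phi(a,b)$. Therefore
$$\mathcal E_n^\rho\ge\phi(a,b)-(n+1)\delta-(n+1)^2/k .$$
Let $k\to\infty$ and $\delta\to0$.

### B.2 Upper Bound

Suppose $\epsilon:=\mathcal E_\infty^\rho>0$. By Lemma 1, $B_N\ge\epsilon$ for every $N$. Fix $k$ and $0<\delta<\epsilon/20$.

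The *letter* of a target at $x$ is $s(x)=(g(x),\ \delta\lfloor|f(x)|/\delta\rfloor)$. Letters lie in a finite alphabet $\Sigma$. Put $r=\lceil\delta^{-2}\rceil$ and $\xi=\frac12(\delta/|\Sigma|)^k$. Choose integers $L$, $m$, $N$ in this order, each large in terms of all earlier parameters. Take a finite marginal $P$ and a finite prior whose Bayesian risk with $N$ examples is at least $\epsilon-\delta$. The same lower bound holds with fewer examples.

**Step 1: revealing some letters.** We seek side information that makes the letters nearly independent, while barely changing the predicted law of an observation.

Draw a target and observations $O_1,O_2,\dots$. Draw further independent instances $X_i'$, and put $Z_i=(X_i',s(X_i'))$. For fixed $t$, the numbers
$$h_l=H\big(s(X'_{l+1})\mid X'_{l+1},Z_{\le l},O_{\le t}\big)$$
lie in $[0,\ln|\Sigma|]$, and they are nonincreasing by exchangeability.

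Condition on $(O_{\le t},Z_{\le l})$ and on $L$ fresh instances. Consider the KL divergence of the joint law of their letters from the product of its marginals. Its expectation is
$$T_{t,l}=Lh_l-\sum_{i=0}^{L-1}h_{l+i}\le L(h_l-h_{l+L}).$$
Hence $\sum_{l<m}T_{t,l}\le L^2\ln|\Sigma|$.

Next put $I_{t,l}=I(O_{t+1};Z_{\le l}\mid O_{\le t})$. The instances $X_i'$ are independent of the observations, so the chain rule gives $\sum_{t<N}I_{t,l}\le l\ln|\Sigma|$. By averaging, some $0\le t<N$ and $0\le l<m$ satisfy
$$T_{t,l}+I_{t,l}\le(L^2/m+m/N)\ln|\Sigma|. \tag{2}$$
The choice of $m$ and $N$ makes this as small as we wish. Write $O=O_{\le t}$ and $Z=Z_{\le l}$.

**Step 2: sampling explanations.** Draw $O$, and then $r$ conditionally independent copies $Z^1,\dots,Z^r$ of $Z$ given $O$. Let $\nu$ be the posterior given $O$, and $\nu_j$ the posterior given $O$ and $Z=Z^j$. Independently draw $x_1,\dots,x_L$ from $P$.

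Apply Pinsker's inequality, Markov's inequality and a union bound to (2). With probability at least $1-\delta$, the following hold for all $i$ and $j$.

1. Under $\nu_j$, the joint law of $s(x_1),\dots,s(x_L)$ is within total variation $\xi$ of the product of its marginals.
2. The laws of the label pair $(g(x_i),\tilde Y)$ at $x_i$ under $\nu_j$ and under $\nu$ are within total variation $\delta$.

Let $V_i=\min_\sigma\frac1r\sum_ju_{\nu_j}^\sigma(x_i)$. Given $O$ and $x_i$, the summands are i.i.d. in $[0,1]$ with mean $u_\nu^\sigma(x_i)$. Each of the two averages has standard deviation at most $\delta/2$, so $\mathbb EV_i\ge\epsilon-2\delta$.

We can therefore fix an outcome in which properties 1 and 2 hold and $\frac1L\sum_iV_i\ge\epsilon-3\delta$. At least $\delta L$ indices then have $V_i\ge\epsilon-4\delta$. Call them *good*.

**Step 3: two explanations at each good index.** Every point of a convex polygon is dominated coordinatewise by a point on a segment between two vertices. So for each good $i$ there are $j,j'$ and $\lambda\in[0,1]$ with
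$$\lambda u_{\nu_j}^\sigma(x_i)+(1-\lambda)u_{\nu_{j'}}^\sigma(x_i)\ge\epsilon-4\delta\qquad(\sigma=\pm1). \tag{3}$$
By property 2, each sign has probability at least $\epsilon-6\delta\ge\epsilon/2$ under both $\nu_j$ and $\nu_{j'}$.

Let $z_i$ be the profile formed by the means of $|f(x_i)|$ under $\nu_j$, conditioned on each sign. Define $z_i'$ in the same way from $\nu_{j'}$. Take $\alpha=p_\nu^{+}(x_i)$ in the variational form of $\phi$. Then (3) and property 2 give
$$\phi(\lambda z_i+(1-\lambda)z_i')\ge\epsilon-5\delta. \tag{4}$$

Write $z_i=(a,b)$. Since the endpoints of $J$ are affine, the probability of $\tilde Y=+1$ under $\nu_j$ lies in $J(a)$ given $g(x_i)=+1$, and in $J(-b)$ given $g(x_i)=-1$. By property 2, these conditional probabilities differ from those under $\nu_{j'}$ by $O(\delta/\epsilon)$. Thus the intervals compared in the definition of confusability are at distance $O(\delta/\epsilon)$.

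Call a letter *frequent* for $(i,j)$ if it has $\nu_j$-probability at least $\delta/|\Sigma|$ at $x_i$. The other letters have total probability at most $\delta$. Hence each sign has a frequent letter. Moreover, each coordinate of $z_i$ is within $O(\delta/\epsilon)$ of the interval spanned by the frequent levels of that sign. The same holds for $j'$ and $z_i'$.

**Step 4: making the indices alike.** Color each good index by the pair $(j,j')$, its two sets of frequent letters, and $(z_i,z_i')$ rounded to multiples of $\delta$. The number of colors depends only on $\delta$. As $L$ is large, some $k$ good indices share a color.

By property 1, every word of frequent letters on these indices has $\nu_j$-probability at least $2\xi-\xi>0$. It is therefore realized by a target. The same holds for $j'$. In particular the $k$ points are distinct, since any two can receive opposite signs.

A set that $\delta$-carries a profile also $(\delta+\delta')$-carries every profile within $\delta'$ in each coordinate, because the four levels can be moved by at most $\delta'$. So our $k$ points $O(\delta/\epsilon)$-carry both $z_i$ and $z_i'$, where $i$ is any one of the chosen indices.

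Finally, let $k\to\infty$ and $\delta\to0$, and pass to a convergent subsequence of $(z_i,z_i',\lambda)$. The limiting pair belongs to $\mathcal K$ and is confusable. By (4) and the continuity of $\phi$, its value is at least $\epsilon$. With B.1, this proves the formula and shows that the maximum is attained. ∎

## C Proof of Theorem 2

### C.1 Lower Bound

Let $S$ be shattered for both signs at a scale $\gamma\ge9\epsilon$, with $|S|=d\ge2$. Give mass $q=\min\{1/(d-1),1/(2n)\}$ to each of $d-1$ points, and the remaining mass to the last point.

Draw $y\in\{\pm1\}^S$ and a sign $\sigma$ uniformly and independently. Let $f$ be the $(\sigma,\gamma)$-witness for $V=\{x:y_x=\sigma\}$, and let $g=y$ on $S$. At an unseen point, either prediction costs at least $\gamma/4$. Since $(1-q)^n\ge1/2$,
$$\mathcal E_n^*\ge\frac\gamma8\min\Big\{1,\frac{d-1}{2n}\Big\}.$$
Thus $\mathcal E_n^*\le\epsilon$ forces $n\ge(\gamma d-1)/(16\epsilon)$. This is trivial for $d\le1$, and taking the supremum gives the claim.

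### C.2 Shattering on Average

Call $S$ *$(\sigma,a)$-shattered on average* if the following holds for every $y\in\{\pm1\}^S$. There is a finitely supported distribution on $\{f\in\mathcal F:y_xf(x)\ge0\text{ on }S\}$ under which $\mathbb E|f(x)|\ge a$ whenever $y_x=\sigma$. Like ordinary shattering, this property passes to subsets.

**Lemma 2.** *Let $S$ be $(\sigma,a)$-shattered on average, with $0<a\le1/4$. Then there are $\gamma\in[a/2,1]$ and a $(\sigma,\gamma)$-shattered set $T\subseteq S$ with*
$$\gamma|T|\ge\frac{a|S|}{12\ln(12/a)\ln(2/a)} .$$

*Proof.* We begin with a counting fact. Let $\mathcal Y\subseteq\{\pm1\}^k$, and attach to each $y\in\mathcal Y$ a set $A(y)\subseteq\{i:y_i=+1\}$. Say that $T\subseteq[k]$ is *cut* if, for each $V\subseteq T$, some $y\in\mathcal Y$ has $V\subseteq A(y)$ and equals $-1$ on $T\setminus V$. We claim that the number $c(\mathcal Y)$ of cut sets satisfies
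$$c(\mathcal Y)\ge w(\mathcal Y):=2^{-k}\sum_{y\in\mathcal Y}2^{|A(y)|}. \tag{5}$$

This is clear for $k=0$. For $k\ge1$, let $\mathcal Y_-$, $\mathcal Y_+$ and $\mathcal Y_A$ consist of the patterns with $y_k=-1$, with $y_k=+1$ and with $k\in A(y)$, respectively. Delete coordinate $k$ from the patterns and from their attached sets. Then
$$2w(\mathcal Y)=w(\mathcal Y_-)+w(\mathcal Y_+)+w(\mathcal Y_A).$$
A set cut by any of the three families is cut by $\mathcal Y$. A set cut by both $\mathcal Y_-$ and $\mathcal Y_A$ remains cut after $k$ is added. Hence $c(\mathcal Y)\ge c(\mathcal Y_+)$ and $c(\mathcal Y)\ge c(\mathcal Y_-)+c(\mathcal Y_A)$. Adding these inequalities proves (5) by induction.

Now assume without loss of generality that $\sigma=+1$ and $k=|S|\ge1$. For each $y$, choose $f_y$ in the support of the given distribution with $\sum_{x:y_x=+1}(f_y(x)-a)\ge0$. Put $A_\gamma(y)=\{x\in S:f_y(x)\ge\gamma\}$. For uniform $y$,
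$$\frac{ak}2\le\int_0^1\mathbb E|A_\gamma(y)|\,d\gamma\le\frac{ak}4+\int_{a/2}^1\mathbb E|A_\gamma(y)|\,d\gamma .$$

Sets cut with respect to $A_\gamma$ are $(+1,\gamma)$-shattered. Let $D_\gamma$ be their largest size. Jensen's inequality, (5), and (1) with $\theta=a/12$ give
$$(\ln2)\,\mathbb E|A_\gamma(y)|\le\frac{ak}{12}+D_\gamma\ln\frac{12}a .$$
Since $(\ln2)/4>1/6$, we obtain $\int_{a/2}^1D_\gamma\,d\gamma>ak/(12\ln(12/a))$. The lemma follows because $\int_{a/2}^1d\gamma/\gamma=\ln(2/a)$. ∎

Let $\kappa(a,b)$ be the supremum of the sizes of sets that, for some $\sigma$, are both $(\sigma,a/4)$- and $(-\sigma,b/4)$-shattered on average.

### C.3 The Posterior Must Move

Fix a finite marginal $P$ and a finite prior $\nu$. We omit the subscript $\nu$ and write
$$\ell(x)=\min_\sigma u^\sigma(x),\qquad p(x)=\min_\sigma p^\sigma(x).$$
Let $\nu'$ be the posterior after $L$ distilled examples. Where $\ell(x)>0$, let $R_1,\dots,R_4$ be the ratios of $p^+,p^-,u^+,u^-$ at $x$ under $\nu'$ to their values under $\nu$. Each ratio has mean one. Define
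$$\Gamma(x)=\mathbb E\sum_{j=1}^4\big(\sqrt{R_j}-1\big)^2,$$
and put $\Gamma(x)=0$ where $\ell(x)=0$.

**Lemma 3.** *Let $a,b>0$ and $\sigma\in\{\pm1\}$. Let $A$ be a set of points at which $\ell\ge b$ and $u^\sigma/p^\sigma\ge a$. Then*
$$\mathbb E_P[p\,\mathbf 1_A]\le350\,\mathbb E_P[p\,\Gamma\,\mathbf 1_A]+\frac{9\kappa(a,b)}{2(L+1)} .$$

*Proof.* We thin the sample so that its labels are balanced. If the posterior hardly moves, the remaining labels have large entropy, and this forces a large shattered set.

Draw a target and $L+1$ examples $(X_i,G_i)$, where $G_i=g(X_i)$. Independently accept example $i$ with probability $p(X_i)/p^{G_i}(X_i)$ if $X_i\in A$, and reject it otherwise. Let $I$ be the set of accepted indices.

For $i\in I$, compute the four ratios at $X_i$ using the other $L$ examples. Call $i$ *stable* if all four lie in $[1/2,2]$. Let $U\subseteq I$ be the set of unstable indices.

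Summing over the two values of $G_i$ gives
$$\mathbb E|I|=2(L+1)\,\mathbb E_P[p\mathbf 1_A].$$
Given $X_i\in A$ and the other examples, the acceptance probability is $p(X_i)(R_1+R_2)$. Write $D=\sum_j(\sqrt{R_j}-1)^2$. Instability implies $D\ge(1-2^{-1/2})^2>1/12$, and hence $R_1+R_2\le4+2D\le50D$. Therefore
$$\mathbb E|U|\le50(L+1)\,\mathbb E_P[p\Gamma\mathbf 1_A].$$

Let $W$ consist of all instances, the set $I$, and the rejected labels. Given $W$ and the other accepted labels, the odds of $G_i=+1$ are $R_1:R_2$. For stable $i$, both labels thus have probability at least $1/5$, which gives entropy above $1/2$. Stability of $i$ does not depend on $G_i$. So the chain rule gives
$$H(G_I\mid W)\ge\tfrac12\big(\mathbb E|I|-\mathbb E|U|\big).$$

For the reverse bound, consider the posterior given all $L+1$ examples. At a stable index, its mean of $|f(X_i)|$ is at least $u^{G_i}(X_i)/(4p^{G_i}(X_i))$. This is at least $a/4$ if $G_i=\sigma$, and at least $b/4$ otherwise.

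Now fix $W$ and $U$. Suppose the possible patterns $G_{I\setminus U}$ shatter a set of indices in the usual sense. Then the corresponding points are distinct, and the posteriors just described witness both kinds of shattering on average. The patterns therefore have VC dimension at most $\kappa(a,b)$. The Sauer–Shelah lemma and (1) give
$$H(G_{I\setminus U}\mid U,W)\le\tfrac18\mathbb E|I|+\kappa(a,b)\ln8 .$$
Comparing the law of $U$ with the distribution proportional to $8^{-|U|}$ on subsets of $I$ gives
$$H(U\mid W)\le\tfrac18\mathbb E|I|+\mathbb E|U|\ln8.$$
Also $H(G_U\mid U,W)\le\mathbb E|U|\ln2$. The sum of these three entropies is at least $H(G_I\mid W)$. Rearranging,
$$\mathbb E|I|\le14\,\mathbb E|U|+9\kappa(a,b).$$
Substituting the expressions for $\mathbb E|I|$ and $\mathbb E|U|$ proves the lemma. ∎

### C.4 Upper Bounds

Put $b=\epsilon/30$, $\Lambda=\ln(1/b)$ and $\tau=1/(8\Lambda)$. Let
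$$M=\sum_a a\,\kappa(a,b),$$
where $a$ ranges over those of $1,\frac12,\frac14,\dots$ that exceed $b$. We first show that
$$n^*(\epsilon)\le C\Lambda(M+1)/\epsilon. \tag{6}$$
We may assume $M<\infty$.

**The potential.** At each point, define
$$\psi=\ell^{\,1-8\tau}(p^+p^-u^+u^-)^\tau .$$
The four factors lie in $[\ell,1]$, so
$$\ell\le\psi\le\ell^{\,1-8\tau}\le e\max\{\ell,b\}. \tag{7}$$
Where $\ell>0$, the weighted AM–GM inequality gives
$$\frac{\psi_{\nu'}}{\psi}\le(1-8\tau)\frac{\ell_{\nu'}}{\ell}+2\tau\sum_{j=1}^4\sqrt{R_j}.$$
Concavity gives $\mathbb E\ell_{\nu'}\le\ell$. Also $\mathbb E\sqrt{R_j}=1-\frac12\mathbb E(\sqrt{R_j}-1)^2$. Hence
$$\mathbb E\psi_{\nu'}\le(1-\tau\Gamma)\psi. \tag{8}$$
Where $\ell=0$, both sides vanish.

**Progress.** Partition $\{\ell\ge b\}$ according to the less likely sign $\sigma$, with ties broken arbitrarily, and the dyadic $a$ with $a\le\ell/p<2a$. Since $2b\le\ell/p\le1$, every such $a$ occurs in $M$. Apply Lemma 3 to each part, multiply by $2a$, and sum. This gives
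$$\mathbb E_P[\ell\,\mathbf 1\{\ell\ge b\}]\le700\,\mathbb E_P[\psi\Gamma]+18M/L .$$

Start from any finite prior. Let $\Psi_t\in[0,1]$ be the expectation of $\psi(X)$ for the posterior after $t$ examples. Apply the last inequality to that posterior and take expectations. By (7) and (8),
$$\Psi_t\le eb+\frac{700e}{\tau}(\Psi_t-\Psi_{t+L})+\frac{18eM}{L}.$$
If $\Psi_t\ge4eb$ and $L=\lceil200(M+1)/\Psi_t\rceil$, the first and last terms are each at most $\Psi_t/4$. Consequently
$$\Psi_{t+L}\le\Big(1-\frac{\tau}{1400e}\Big)\Psi_t .$$

Repeat this step until $\Psi_t<4eb$. Each step uses at most $201(M+1)/\Psi_t$ examples. Summing the geometric series backwards, the total is at most $C(M+1)/(\tau b)$.

For $n$ of this size, (7) gives $B_n^*\le4eb$. Lemma 1 then gives $\mathcal E_n^*\le4e^2b\le\epsilon$, which proves (6).

**Bounding $M$.** Write $\Delta=\Delta(b/8)=\Delta(\epsilon/240)$. Let $S$ be a set counted by $\kappa(a,b)$, with sign $\sigma$. Lemma 2 gives a $(\sigma,\gamma)$-shattered $T\subseteq S$ with $\gamma\ge b/8$ and
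$$a|S|\le C\Lambda^2\gamma|T|.$$

If $\mathcal F$ is symmetric, then $T$ is also $(-\sigma,\gamma)$-shattered, so $\gamma|T|\le\Delta$. There are $O(\Lambda)$ scales $a$, and hence $M\le C\Lambda^3\Delta$.

In general, apply Lemma 2 again, to $T$ with sign $-\sigma$. It gives a $(-\sigma,\gamma')$-shattered $T'\subseteq T$ with $\gamma'\ge b/8$ and $b|T|\le C\Lambda^2\gamma'|T'|$. The set $T'$ is shattered for both signs at scale $\min\{\gamma,\gamma'\}\ge\gamma\gamma'$. Thus $ab|S|\le C\Lambda^4\Delta$, and $M\le C\Lambda^5\Delta/b$.

Substituting into (6) proves both upper bounds. ∎

## D Proofs of the Corollaries and Propositions

**Corollary 1(a).** The two inequalities give $1-\rho_+\in J(v)$ for all $v\ge0$, and $\rho_-\in J(v)$ for all $v\le0$. A learner holding only distilled examples can therefore simulate admissible noisy labels. It uses $\tilde\eta=1-\rho_+$ where $g=+1$, and $\tilde\eta=\rho_-$ where $g=-1$. ∎

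**Corollary 1(b).** At $\rho_\pm=1/3$ all profiles are confusable, so (a) and Theorem 1 give the formula.

Now take arbitrary noise bounds and write $\mathcal E=\mathcal E_\infty^\rho\le1/2$. If $z=(a,b)$ occurs in a pair of $\mathcal K$, then $(z,z)$ is a confusable pair of $\mathcal K$. Hence $ab\le\mathcal E(a+b)$. Since $a+b\le1+ab$, it follows that $a+b\le1/(1-\mathcal E)$. This bound passes to mixtures of profiles, and $\phi(a,b)\le(a+b)/4$. That proves the first inequality. The second holds whenever $0\le\mathcal E\le3/4$. ∎

**Proposition 1 and Corollary 1(c).** Sets of large integers carry both $(t,0)$ and $(0,t)$ with arbitrarily small error.

Conversely, a sufficiently large set that $\delta$-carries a profile contains four points with $2^{-x}\le\delta$. Assign the four letters to these points. One $f\in\mathcal F_t$ realizes all of them, so the profile is within $2\delta$ of $(t,0)$ or of $(0,t)$. Thus $\mathcal K=\{(t,0),(0,t)\}^2$.

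A pair of equal profiles has value $0$. The unequal pair has value $\max_\lambda t\lambda(1-\lambda)=t/4$. It is confusable exactly when $J(0)$ meets both $J(t)$ and $J(-t)$, and these are the two stated inequalities. Taking $t=1$ gives Corollary 1(c).

For noisy labels alone, let $P$ be uniform on $\{N+1,\dots,2N\}$ and put $\alpha=\rho/(1+\rho)$. Independently at each point, set $f(x)=\tilde\eta(x)=1$ with probability $\alpha$. Otherwise set $f(x)=-2^{-x}$, and let $\tilde\eta(x)$ be the lower endpoint of $J(f(x))$. Then, with probability $1/2$, replace $(f,\tilde\eta)$ by $(-f,1-\tilde\eta)$ everywhere.

We have $\alpha+(1-\alpha)(1-\rho)/2=1/2$. So for fixed $n$ and $N\to\infty$, the labels become independent fair coins in both cases, and the test point is unseen with probability tending to one. Either prediction costs $\alpha/2$ in the limit. ∎

**Corollary 2.** Let $c_f$ equal $\operatorname{sgn}f$ where $|f|\ge\gamma$, and leave it undefined elsewhere. The partial class $\{c_f\}$ has VC dimension at most $d_\gamma$, which is finite by Theorem 2. We show that finiteness of this VC dimension for every $\gamma$ suffices for learning from clean examples.

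We use the disambiguation theorem of Alon et al. (2021). For a partial class of VC dimension $d$ on at most $N$ points, with $N\ge2$, there is a total class of size $N^{O((d+1)\log N)}$ containing an extension of every member.

Apply it to the unordered set of training and test instances, with $N=n+1$. Predict with the member that makes the fewest errors on the first half of the examples. Given the multiset of all $n+1$ labeled examples, their order is uniform. By Hoeffding's inequality for sampling without replacement and a union bound, the error rates of all members on the two halves agree up to $o(1)$ in expectation. The test example is uniform within the second half.

Choose an extension of $c_f$ as a function of $f$ and the unordered instances. Its expected error rate exceeds the Bayes risk by at most $\gamma$. Our excess risk is therefore at most $\gamma+o(1)$, uniformly over marginals and targets, and $\gamma$ is arbitrary.

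For $\mathcal F_1$, a set shattered by $\{c_f\}$ contains at most one point with $2^{-x}<\gamma$. Thus $\mathcal F_1$ is learnable from clean examples, although $\mathcal E_\infty^*=1/4$. ∎

**Corollary 3.** Let $S$ be $(+1,\gamma)$-shattered, and let $f_y$ be the witness for $\{x:y_x=+1\}$. The function $h_y=(f_y-f_{-y})/2$ belongs to $\mathcal F$ and satisfies $y_xh_y(x)\ge\gamma/2$ on $S$.

The convex hull of the vectors $h_y|_S$ has support function at least $\frac\gamma2\|\cdot\|_1$. It therefore contains $[-\gamma/2,\gamma/2]^S$. In C.1, take $f=\gamma y/2$ on $S$ and no noise. The exact posterior and the noisy label now reveal nothing about $y$ beyond the distilled label. Either prediction at an unseen point still costs $\gamma/4$, so the same bound follows. ∎

**Proposition 2.** Let $m=\lfloor1/(9\epsilon)\rfloor$ and $0<\delta<\epsilon/240$. View $\mathcal X=[m]\times[m]\times[d]$ as a grid with $d$ points in each cell. The class has two kinds of functions.

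- A *row function* takes values in $\{1,-\delta\}$ on one row and in $\{\pm\delta\}$ elsewhere.
- A *column function* takes values in $\{-1,\delta\}$ on one column and in $\{\pm\delta\}$ elsewhere.

For $\delta<\gamma\le1$, the $(+1,\gamma)$-shattered sets are the subsets of rows, and the $(-1,\gamma)$-shattered sets are the subsets of columns. Hence $d_\gamma=d$ and $\Delta(\epsilon/240)=d$.

Let $P$ be uniform. Choose all signs uniformly, and independently choose one of the $2m$ rows and columns. These choices determine $f$. At an unseen point, either prediction costs at least $1/(4m)$. If $n\le m^2d/2$, the test point is unseen with probability at least $1/2$. The excess risk is then at least $1/(8m)>\epsilon$, so $n^*(\epsilon)>m^2d/2$. ∎
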